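# THE EXACT PRICE OF IRREGULAR HISTOGRAMS IN HAZARD RATE ESTIMATION WITH CENSORED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely an estimator of a hazard rate, built from $n$ right-censored observations, can approach the quadratic risk of the best irregular histogram. The hazard lies between two positive constants $a<b$ on $[0,1]$, and follow-up reaches time 1 with positive probability. If the knots belong to a regular grid of size $Q$, with $n^\gamma\le Q=o(n/\ln n)$ for some $\gamma>0$, the smallest worst-case ratio of the two risks is equivalent to $\ln Q$. This gives $\frac12\ln n$ for the grid of Brunel and Comte, whose bound involves $\ln^2 n$. If the knots are free, the ratio is equivalent to $\Lambda\ln n$. The explicit constant $\Lambda>1$ depends only on $a/b$, comes from Poisson large deviations, and is numerically $1.116$ when $b\ge5a$. When $b-a\ge\ln2$, we also find the constant throughout the transition $Q\asymp n/\ln n$. A single data-driven estimator attains all these bounds.

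*AMS Classification (2020):* 62G05; 62G20; 62N02.

*Keywords.* Adaptive estimation. Exact constant. Hazard rate. Irregular histogram. Lower bound. Oracle inequality.

## 1. Introduction

A hazard rate may be flat over long periods and change abruptly over short ones. A histogram with unequal cells can follow such a function, but the best partition depends on the function itself. We ask by what factor the risk must increase when this partition is unknown.

Brunel and Comte (2004, Theorem 4.3) select a piecewise polynomial with knots in a grid of size $\sqrt n$ by penalizing a projection contrast. Their variance term contains a factor $\ln^2n$, which they attribute to the size of the collection. It also involves the supremum of the variance function, and they warn that the estimated penalty may be too large. They compare their grid with that of Reynaud-Bouret (2006), who treats histograms on grids of size up to $n/\ln^2n$. Akakpo and Durot (2010) give further oracle inequalities for histograms under censoring. Baraud and Birgé (2009) and Sart (2021) treat large families of partitions for Hellinger-type losses. The general theory of Barron et al. (1999) leads to a single logarithm for such families, with a constant that is not sharp.

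In Gaussian models, Donoho and Johnstone (1994) and Foster and George (1994) show that choosing among $n$ orthogonal coordinates costs a factor equivalent to $2\ln n$. For step functions, logarithmic orders are studied by Gao et al. (2020) and Li et al. (2019). To our knowledge, the exact factor has not been determined for histograms of a hazard rate, a density or an intensity.

We find this factor for hazards bounded above and away from zero, on an interval where the probability of being at risk stays positive. The benchmark is the actual risk of the best histogram. The factor is equivalent to $\frac12\ln n$ for the grid of Brunel and Comte and to $\ln n$ for that of Reynaud-Bouret. For free knots it is strictly larger. The least favourable hazards then have narrow dips, which the Gaussian approximation does not describe. Arias-Castro and Wang (2015) found a related change of regime in the detection of sparse Poisson means. Our results concern histograms only, not polynomials of higher degree.

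The lower bound uses rare undetectable perturbations, in the manner of Donoho and Johnstone. The estimator starts from a step function with few jumps that passes a multiscale test, an idea found in Davies and Kovac (2001), Frick et al. (2014) and Li et al. (2020). Scale-dependent thresholds go back to Dümbgen and Spokoiny (2001), and sparse systems of test intervals to Arias-Castro et al. (2005). A second step uses a complexity penalty in the spirit of Barron and Cover (1991). The new ingredients are a test on whole families of intervals, and a lemma that converts its Kullback bounds into a sharp quadratic bound with local variances.

Section 2 describes the model. Section 3 computes the risk of one histogram and states the main theorem. Section 4 defines the adaptive estimator and gives its risk bound. The longer proofs are gathered in Section 5.

## 2. Notations and assumptions

The lifetimes $X_1^0,\dots,X_n^0$ are i.i.d. with hazard rate $h$. The censoring times $C_1,\dots,C_n$ are i.i.d. with distribution function $G$ and independent of the lifetimes. We observe $X_i=X_i^0\wedge C_i$ and $\delta_i=\mathbf 1_{\{X_i^0\le C_i\}}$. Put

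$$y(x)=\mathbb P(X_1\ge x),\qquad Y(x)=\sum_i\mathbf 1_{\{X_i\ge x\}},\qquad N(A)=\sum_i\delta_i\mathbf 1_{\{X_i\in A\}},$$

and $dM=dN-Yh\,dx$. Unless a domain is indicated, integrals and the $\mathbb L^2$ norm $\|\cdot\|$ are taken over $[0,1]$. Our basic assumption is

$$h\le b\ \text{ on }[0,1],\qquad y(1)\ge p>0.\tag{2.1}$$

No continuity is required of $h$ or $G$. We use two standard facts on counting processes (Andersen et al. (1993), Chapter II): for every bounded predictable process $\theta$,

$$\mathbb E\Big(\int\theta\,dM\Big)^2=\mathbb E\int\theta^2Yh,\qquad \mathbb E\exp\Big\{\int\theta\,dN-\int(e^\theta-1)Yh\Big\}\le1.\tag{2.2}$$

A partition $m$ divides $(0,1]$ into $D_m$ intervals of the form $(x,z]$, called cells. For an integer $Q$, let $\mathcal M_Q$ be the set of partitions whose knots are multiples of $1/Q$. Let $\mathcal M_\infty$ be the set of all finite partitions. We write $h_I$ and $v_I$ for the mean values over $I$ of $h$ and of $v=h/y$, and

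$$h_m=\sum_{I\in m}h_I\mathbf 1_I,\qquad V_m=\sum_{I\in m}v_I.$$

The symbol $|\cdot|$ denotes the length of an interval or the cardinality of a finite set.

## 3. Study of the best histogram

**3.1. Risk of one estimator.** On the partition $m$, the projection estimator of Brunel and Comte is

$$\hat h_m=\sum_{I\in m}\frac{\mathbf 1_I}{|I|}\int_I\omega\,dN,\qquad \omega=\ln(1+1/Y),$$

with $\omega=0$ where $Y=0$.

**Proposition 3.1.** *Assume (2.1) and $h\ge a>0$ on $[0,1]$. Then, uniformly in $h$, $G$ and $m\in\mathcal M_\infty$,*

$$\mathbb E\|\hat h_m-h\|^2=\|h-h_m\|^2+\big(1+O(n^{-1/2})\big)\frac{V_m}{n}.$$

*Proof.* With $U=1/(Y+1)$, we have $0\le1-Y\omega\le U$ and $U-U^2\le Y\omega^2\le U$. Since $Y(x)$ is binomial, $\mathbb EU=(1+O(1/n))/(ny)$ and $\mathbb EU^2=O(n^{-2})$.

The function $\hat h_m-h_m$ is the sum of the histogram projection of $(Y\omega-1)h$ and of $\sum_I|I|^{-1}\mathbf 1_I\int_I\omega\,dM$. Their expected squared norms are $O(n^{-2})$ and, by (2.2), $(1+O(1/n))V_m/n$. As $V_m\ge a$, the triangle inequality and Pythagoras' theorem give the result. □

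**3.2. Description of the constant.** For $u,g,x>0$, define

$$\mathrm{kl}(u,g)=u\ln\frac ug-u+g,\qquad \chi(x)=\ln x-1+\frac1x,\qquad \phi(x)=\frac{(1-x)^2}{(1+x)(1-x+x\ln x)},$$

with $\phi(0)=\phi(1)=1$ by continuity. Thus $\mathrm{kl}(u,g)=u\chi(u/g)$, and $\chi$ decreases from $+\infty$ to $0$ on $(0,1]$. Our constant is

$$\Lambda(\rho)=\max_{\rho\le x\le1}\phi(x),\qquad0\le\rho\le1.$$

It is continuous and nonincreasing, and $\Lambda(1)=1$. Since $\phi(x)=1+(1-x)/6+O((1-x)^2)$, we have $\Lambda(\rho)>1$ for all $\rho<1$. Numerically, $\phi$ reaches its maximum $1.1159\ldots$ near $x=0.22$. The function $\phi$ compares triangular discrimination with Kullback divergence, a comparison studied by Topsøe (2000).

By Taylor's formula,

$$\psi(u,g):=\frac{(u-g)^2}{\mathrm{kl}(u,g)}=(u+g)\phi(u/g)=\Big(\int_0^1\frac{(1-t)\,dt}{tu+(1-t)g}\Big)^{-1}.$$

So $\psi$ is homogeneous of degree one and increasing in each argument. Jensen's inequality gives

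$$\psi(u,g)\le\tfrac23(u+2g).\tag{3.1}$$

In particular $\Lambda\le4/3$, and $\phi\le1$ on $[1,\infty)$.

**Lemma 3.1.** *Let $u,u',g>0$. If $u\ge\rho g$ or $u\ge\rho u'$, then*

$$\psi(u,g)\le\Lambda(\rho)(u+u')+2(g-u')_+.$$

*Proof.* If $u\ge\rho g$, use $\psi(u,g)\le\Lambda(\rho)(u+g)$. If $u\ge u'$, use (3.1). If $\rho u'\le u<u'$, then $\psi(u,g)\le\psi(u,u')\max(1,g/u')$, and $\psi(u,u')$ is bounded both by $\Lambda(\rho)(u+u')$ and by $2u'$. □

**3.3. The price of a collection of models.** Fix $0<a<b$ and a censoring law with $q=\mathbb P(C_1\ge1)>0$. Let $\mathcal H$ be the set of hazard rates such that $a\le h\le b$ on $[0,1]$. They satisfy (2.1) with $p=qe^{-b}$. The price of $\mathcal M_Q$ is

$$\Pi_n(Q)=\inf_{\check h}\ \sup_{h\in\mathcal H}\ \frac{\mathbb E\|\check h-h\|^2}{\inf_{m\in\mathcal M_Q}\mathbb E\|\hat h_m-h\|^2}.$$

The first infimum runs over all estimators. They need not be histograms, and they may depend on $a$, $b$ and $G$.

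**Theorem 3.1.** *Let $Q_n\in\mathbb N\cup\{\infty\}$ satisfy $Q_n\ge n^\gamma$ for some $\gamma>0$, and $Q_n\ln(n)/n\to\lambda\in[0,\infty]$. If $0<\lambda<\infty$, assume also that $b-a\ge\ln2$. Let $x_\lambda\in[0,1]$ solve $ap\,\chi(x_\lambda)=\lambda$, with $x_\infty=0$. Then*

$$\Pi_n(Q_n)\sim\Lambda\Big(\frac ab\vee x_\lambda\Big)\ln(Q_n\wedge n).\tag{3.2}$$

The lower bound is proved in Section 5.1, and the upper bound is Corollary 4.1. Table 1 lists the main cases.

| Grid size $Q_n$ | Equivalent of $\Pi_n(Q_n)$ |
|---|---|
| $\sqrt n$ (Brunel and Comte) | $\frac12\ln n$ |
| $n/\ln^2n$ (Reynaud-Bouret) | $\ln n$ |
| $\lambda n/\ln n$, when $b-a\ge\ln2$ | $\Lambda((a/b)\vee x_\lambda)\ln n$ |
| $Q_n\gg n/\ln n$, or free knots | $\Lambda(a/b)\ln n$ |

TABLE 1. The price of irregular histograms. The censoring law matters only in the third line.

**Remark 3.1.** The constant has a simple interpretation. Let the hazard drop from $g$ to $u$ on a short interval of length $\sigma$ and unknown position. This dip cannot be found if $ny\sigma\,\mathrm{kl}(u,g)<\ln(1/\sigma)$. Missing it can therefore cost $\psi(u,g)\ln(1/\sigma)/(ny)$. The best histogram spends two more cells on it, at cost $(u+g)/(ny)$. The ratio is $\phi(u/g)\ln(1/\sigma)$. A coarse grid forces $u/g\to1$, whereas a fine grid allows deep dips.

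## 4. The adaptive estimator

With free knots, the projection contrast cannot be minimized with a penalty depending only on $D_m$. Indeed, it tends to $-\infty$ when a cell shrinks around an uncensored observation. We proceed in two steps. For large $n$, set

$$L=\ln n,\qquad\varepsilon=L^{-1/8},\qquad B=\ln L.$$

Put aside $n_2=\lceil\varepsilon n\rceil$ observations, with processes $N_2,Y_2,M_2$. In this section and in Sections 5.2–5.5, $N,Y,M$ refer to the other $n-n_2$ observations, called the first sample.

**4.1. A pilot estimator.** To a family $\mathcal I$ of disjoint intervals $(x_i,z_i]$, $i=1,\dots,k$, numbered from left to right, we attach the *location cost*

$$\mathrm{loc}(\mathcal I)=\sum_{i=1}^k\ln\frac{z_{i+1}-x_i}{z_i-x_i},\qquad z_{k+1}=1.$$

Let $\mathcal J$ be the set of intervals $(i2^{-j},(i+l)2^{-j}]\subset(0,1]$, where $i,j,l$ are integers, $1\le l\le4L$ and $1\le2^j\le n^2$. Let $\Theta$ be the set of numbers $\pm(1-\varepsilon)^j$, $j\in\mathbb Z$, with absolute value in $[1/n,L]$. For a step function $g$ with $D(g)$ cells, define

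$$S_I(\theta,g)=\theta N(I)-(e^\theta-1)\int_IYg-\varepsilon^3n|I|(e^\theta-1)^2,$$

$$\Delta(g)=\max\Big\{\sum_{I\in\mathcal I}S_I(\theta_I,g)-\mathrm{loc}(\mathcal I)-\varepsilon L|\mathcal I|\Big\}.$$

The maximum runs over all families $\mathcal I\subset\mathcal J$ of disjoint intervals and all $\theta_I\in\Theta$. The empty family is allowed, so $\Delta\ge0$.

The pilot $\hat g$ minimizes $\Delta(g)+D(g)$, to within 1, among step functions with values in $[0,B]$. Since $\Delta$ is continuous on $\mathbb L^1$, it can be chosen measurably among those with rational knots and values.

**4.2. Penalized refinement.** Let $T$ consist of $0$, $1$, the knots of $\hat g$, and those order statistics of the first sample that lie in $[0,1]$ and whose rank is a multiple of $\lfloor n\varepsilon^2\rfloor$. With $i$ and $j$ integers, put

$$T^+=\{t\pm i2^{-j}:\ t\in T,\ 0\le i\le L^3,\ 1\le2^j\le n^2\}\cap[0,1].$$

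Let $\mathcal G$ be the finite list of functions with values in $[0,B]$ of the form

$$f=\hat g+\sum_J\frac{k_J}{\sqrt{n|J|}}\mathbf 1_J,\qquad k_J\in\mathbb Z,$$

where $J$ runs over the cells of a partition with knots in $T^+$. Different representations count as different entries. Give $f$ the weight $\Gamma(f)=\sum_J\{5\ln L+\ln(1+k_J^2)\}$, and define

$$\tilde h=\arg\min_{f\in\mathcal G}\Big\{\|f\|^2-2\int f\,\frac{dN_2}{Y_2}+\frac{\Gamma(f)}{\varepsilon^3n}\Big\}.$$

This estimator depends on the data alone.

**4.3. Risk bound.** For a partition $m$, put $L_m=\ln\big(n\wedge\max_{I\in m}|I|^{-1}\big)$.

**Theorem 4.1.** *Assume (2.1). Let $m\in\mathcal M_\infty$ and $\rho\in[0,1)$ satisfy one of the following conditions:*

*(i) $\inf_{[0,1]}h\ge\rho\sup_{[0,1]}h$, which always holds for $\rho=0$;*

*(ii) $\rho>0$, $h\ge a>0$ on $[0,1]$, and all cells of $m$ have length at least $L/(\lambda' n)$, where $0<\lambda'<ap\,\chi(\rho)$.*

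*Then, for $n\ge n_0$,*

$$\mathbb E\|\tilde h-h\|^2\le\|h-h_m\|^2+\Lambda(\rho)\frac{L_mV_m}{n}+\frac{C\ln\ln n}{(\ln n)^{1/8}}\Big(\|h-h_m\|^2+\frac{D_m\ln n}{n}\Big).\tag{4.1}$$

*The constants $C$ and $n_0$ depend only on $b,p$, and in case (ii) also on $a,\rho,\lambda'$.*

**Remark 4.1.** With $\rho=0$, Inequality (4.1) holds for every partition and needs no lower bound on $h$. For histograms and large $n$, it improves Theorem 4.3 of Brunel and Comte in three ways. The grid disappears, the factor 3 on the bias becomes $1+o(1)$, and $D_m\|v\|_\infty\ln^2n$ becomes $\Lambda(0)V_m\ln n+o(D_m\ln n)$. The remainder decreases slowly, and we make no claim about computing time or small samples.

**Corollary 4.1.** *In the setting of Theorem 3.1, even without the condition $b-a\ge\ln2$, we have, uniformly over $\mathcal H$,*

$$\mathbb E\|\tilde h-h\|^2\le\Big\{\Lambda\Big(\frac ab\vee x_\lambda\Big)+o(1)\Big\}\ln(Q_n\wedge n)\inf_{m\in\mathcal M_{Q_n}}\mathbb E\|\hat h_m-h\|^2.$$

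*Proof.* For $m\in\mathcal M_{Q_n}$, we have $L_m\le\ln(Q_n\wedge n)$ and $D_m\le V_m/a$. Also $\ln n=O(\ln(Q_n\wedge n))$. Condition (i) holds with $\rho=a/b$. If $\lambda<\infty$, condition (ii) holds for large $n$ with any $\rho\in(0,x_\lambda)$ and any $\lambda'\in(\lambda,ap\chi(\rho))$. Apply (4.1), Proposition 3.1 and the continuity of $\Lambda$. □

## 5. Proofs

**5.1. Proof of the lower bound in Theorem 3.1.** Write $L_*=\ln(Q_n\wedge n)$ and $\rho=(a/b)\vee x_\lambda$. If $\lambda>0$, fix $x\in(\rho,1)$. If $\lambda=0$, put $x=1$. Fix $\tau<1$ close to 1.

We choose a level $c\in[a,b]$, numbers $r_n<1$ tending to $x$, and lengths $\sigma_n$, which are multiples of $1/Q_n$ when $Q_n<\infty$, such that

$$ny_c\sigma_n\,a\chi(r_n)\sim\tau L_*,\qquad\ln(1/\sigma_n)\sim L_*,\qquad\text{where }y_c=qe^{-c}.\tag{5.1}$$

- If $\lambda=0$, take $c=a$ and $\sigma_n=1/Q_n$, and solve the first relation for $r_n$. Then $r_n\to1$.
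- If $\lambda=\infty$, take $c=a$ and $r_n=x$, and solve for $\sigma_n$. Rounding to the grid is harmless, because $Q_n\sigma_n\to\infty$.
- If $0<\lambda<\infty$, take $r_n=x$. Since $x>x_\lambda$, we have $\tau\lambda/(a\chi(x))\ge qe^{-b}$ for $\tau$ close to 1. Since $b-a\ge\ln2$, the intervals $[lqe^{-b},lqe^{-a}]$, $l=1,2,\dots$, cover $[qe^{-b},\infty)$. Choose $l$ and $c$ with $ly_c=\tau\lambda/(a\chi(x))$, and take $\sigma_n=l/Q_n$.

Put $\beta=a/r_n$, which is at most $b$ for large $n$. By (5.1),

$$e_n:=\sigma_n(\beta-a)^2\sim\frac{\tau\phi(x)(a+\beta)L_*}{ny_c}.\tag{5.2}$$

Fix an integer $k$, a number $\eta\in(0,1)$ with $\tau(1+\eta)<1$, and a small $d>0$. Let $\mu=\lfloor d/(k\sigma_n)\rfloor$. Divide $(1-k\mu\sigma_n,1]$ into $k$ zones, each made of $\mu$ intervals of length $\sigma_n$.

For $\mathbf j\in\{0,\dots,\mu\}^k$, let $h_{\mathbf j}$ equal $c$ outside the zones. In zone $i$, let it equal $a$ on the $j_i$-th interval and $\beta$ elsewhere, with no dip if $j_i=0$. The map $t\mapsto\mathbb P(C_1\ge t)$ is left-continuous. So we can choose $d$ such that $|y/y_c-1|\le\eta$ on $[1-d,1]$ for every $\mathbf j$.

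Each $h_{\mathbf j}$ is constant on the cells of a partition in $\mathcal M_{Q_n}$, with at most $k$ cells at level $a$, at most $k+1$ at level $\beta$, and one at level $c$. Proposition 3.1 gives

$$\inf_{m\in\mathcal M_{Q_n}}\mathbb E\|\hat h_m-h_{\mathbf j}\|^2\le\frac{1+o(1)}n\Big\{\frac{k(a+\beta)}{(1-\eta)y_c}+\frac{2b}p\Big\}.\tag{5.3}$$

Since $\Lambda<2$, we need only consider estimators $\check h$ whose worst-case ratio is at most $2L_*$. By (5.2) and (5.3), their risk at each $h_{\mathbf j}$ is $O(e_n)$.

Fix a zone, with intervals $I_1,\dots,I_\mu$, and fix the coordinates of $\mathbf j$ in the other zones. Let $\mathbb P_j$ be the law of the sample when the remaining coordinate is $j$. Define

$$A_j=\Big\{\int_{I_j}(\check h-\beta)^2>\eta^2e_n\Big\}.$$

Markov's inequality gives $\sum_{j\ge1}\mathbb P_0(A_j)=O(1)$. With $M$ computed under $\mathbb P_j$,

$$\ln\frac{d\mathbb P_j}{d\mathbb P_0}=N(I_j)\ln r_n+(\beta-a)\int_{I_j}Y=M(I_j)\ln r_n+a\chi(r_n)\int_{I_j}Y.$$

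The first term on the right is centered with variance $O(L_*)$, because $\ln^2r_n\le2\chi(r_n)$. The second is at most $(\tau(1+\eta)+o_{\mathbb P}(1))L_*$. Hence, for $\tau(1+\eta)<\tau'<1$,

$$\frac1\mu\sum_{j=1}^\mu\mathbb P_j(A_j)\le o(1)+\frac{e^{\tau'L_*}}{\mu}\sum_{j=1}^\mu\mathbb P_0(A_j)=o(1),$$

since $\ln\mu\sim L_*$. These estimates are uniform in the other coordinates.

Outside $A_j$, the loss on $I_j$ under $\mathbb P_j$ is at least $(1-\eta)^2e_n$. Average over $\mathbf j\in\{1,\dots,\mu\}^k$ and add the contributions of the zones. We find a hazard $h_{\mathbf j}$ with risk at least $(1-o(1))k(1-\eta)^2e_n$. Divide by (5.3), and let successively $n\to\infty$, $k\to\infty$, $\eta\to0$ and $\tau\to1$. This gives $\liminf\Pi_n(Q_n)/L_*\ge\phi(x)$. The supremum over the admissible $x$ is $\Lambda(\rho)$. □

**5.2. Properties of the location cost.** From now on $n$ is large, and $C$ denotes constants with the dependence stated in Theorem 4.1.

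To each interval $I$ with $|I|\ge1/n$ we attach, once and for all, an interval $I'\in\mathcal J$ such that $I'\subset I$ and $|I\setminus I'|\le|I|/L$. To obtain it, take $|I|/(4L)<2^{-j}\le|I|/(2L)$ and round the endpoints inwards. For a disjoint family $\mathcal I$ of such intervals, and $\mathcal I'=\{I':I\in\mathcal I\}$,

$$\mathrm{loc}(\mathcal I')\le\mathrm{loc}(\mathcal I)+|\mathcal I|,\qquad\mathrm{loc}(\mathcal I)\le L|\mathcal I|.\tag{5.4}$$

**Lemma 5.1.** *The sum of $e^{-\mathrm{loc}(\mathcal I)}$ over the families of $k$ disjoint intervals of $\mathcal J$ is at most $(CL^4)^k$.*

*Proof.* For any $z\le1$,

$$\sum_{(x,x']\in\mathcal J,\ x'\le z}\frac{x'-x}{z-x}\le\sum_{1\le2^j\le n^2}\ \sum_{l\le4L}\ \sum_{i=1}^{n^2}\frac li\le CL^4.$$

Apply this bound to the $k$ intervals in turn, starting from the left. □

Given a partition $m$ and $s>0$, an *$s$-run* is a maximal nonempty string of consecutive cells shorter than $s$ that is followed by a cell of length at least $s$. The run and this closing cell form a *block*. For fixed $s$, the blocks are disjoint.

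**Lemma 5.2.** *Give the cells of $m$ weights $w_I\in[0,w]$, and put $\mathcal I_t=\{I\in m:w_I>t\}$. Let $\Sigma(s)$ be the sum, over the $s$-runs, of the largest weight in each run. Then*

$$\int_0^w\mathrm{loc}(\mathcal I_t)\,dt\le wD_m+\int_0^1\Sigma(s)\frac{ds}s.$$

*Proof.* Let $\mathcal I\subset m$ consist of the cells $I_i=(x_i,z_i]$. The interval $(z_i,z_{i+1}]$ is a union of $k_i$ cells, and $\sum_ik_i\le D_m$. Let $d_i$ be the largest of their lengths, with $d_i=0$ if $k_i=0$. The $i$-th term of $\mathrm{loc}(\mathcal I)$ is at most

$$\ln\Big(1+\frac{k_id_i}{|I_i|}\Big)\le k_i+\int_0^1\mathbf 1_{\{|I_i|<s\le d_i\}}\frac{ds}s.$$

If $|I_i|<s\le d_i$, then $I_i$ belongs to an $s$-run and is the last member of $\mathcal I$ in that run. Therefore

$$\mathrm{loc}(\mathcal I)\le D_m+\int_0^1\#\{s\text{-runs meeting }\mathcal I\}\frac{ds}s.$$

Take $\mathcal I=\mathcal I_t$ and integrate in $t$. □

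**5.3. Study of the pilot estimator.** Fix $h$ and $m$ as in Theorem 4.1, and put

$$\mathcal E=n\|h-h_m\|^2+LD_m,\qquad\Omega_1=\Big\{\sup_{[0,1]}|Y/n-y|\le2\varepsilon\Big\}.$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)) gives $\mathbb P(\Omega_1^c)\le2e^{-n\varepsilon^2/4}$. On $\Omega_1$, we have $Y\ge np/2$ on $[0,1]$.

We shall use the following rounding twice. Let $u,g\in[0,B]$ and $n|I|(u-g)^2>B^2$. Then $|I|>1/n$, and

$$\theta^*=\ln\frac{u+\varepsilon}{g+\varepsilon}\quad\text{satisfies}\quad\frac1{2\sqrt n}\le|\theta^*|\le L.$$

So either of $\theta^*$ and $\theta^*/2$ can be rounded towards zero to some $\theta\in\Theta$, with relative error at most $\varepsilon$. In both cases,

$$\max\{|\theta|,|e^\theta-1|,|e^{-\theta}-1|\}\le|u-g|/\varepsilon.\tag{5.5}$$

A concave function that vanishes at $0$ and is positive at the unrounded point loses at most a factor $1-\varepsilon$ in this operation.

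**Lemma 5.3.** *There is a variable $W\ge\varepsilon^4\mathcal E$, depending on the first sample, such that $\mathbb EW\le2\varepsilon^4\mathcal E$ and*

$$\Delta(\hat g)+D(\hat g)\le W,\qquad n\|\hat g-h_m\|^2\le CBLW\ \text{ on }\Omega_1.$$

*Proof.* Subdivide the cells of $m$ so that each new cell $J$ satisfies $n\int_J(h-h_m)^2\le\varepsilon^{-4}$. At most $D_m+\varepsilon^4n\|h-h_m\|^2\le\varepsilon^4\mathcal E-1$ cells are needed. Let $g_0$ be the histogram projection of $h$ on this partition.

In the integral of $h-g_0$ over an interval, only the two extreme cells can contribute. Moreover, $Y$ is a sum of at most $n$ indicators of intervals. The Cauchy–Schwarz inequality thus gives

$$\Big|\int_IY(h-g_0)\Big|\le\varepsilon^{-2}\sqrt{2n|I|}.$$

Since $\varepsilon^{-7}=\varepsilon L$, it follows that

$$S_I(\theta,g_0)\le\theta N(I)-(e^\theta-1)\int_IYh+\frac{\varepsilon L}2.$$

By (2.2), Lemma 5.1 and $|\Theta|\le L^2$,

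$$\mathbb Ee^{\Delta(g_0)}\le\sum_{k\ge0}\big(CL^6e^{-\varepsilon L/2}\big)^k\le2.$$

Set $W=\Delta(g_0)+\varepsilon^4\mathcal E$. The bounds on $\mathbb EW$ and on $\Delta(\hat g)+D(\hat g)$ follow.

The common refinement of the partitions of $\hat g$ and $g_0$ has at most $2W$ cells. Consider one of them, $I$, on which $\hat g=g$, $g_0=u$ and $n|I|(u-g)^2>B^2$. Round $\theta^*/2$ to $\theta$. Then

$$\begin{aligned}(1-e^\theta)g+(1-e^{-\theta})u&\ge(1-e^\theta)(g+\varepsilon)+(1-e^{-\theta})(u+\varepsilon)\\&\ge(1-\varepsilon)\big(\sqrt{u+\varepsilon}-\sqrt{g+\varepsilon}\big)^2\ge\frac{(u-g)^2}{8B}.\end{aligned}$$

In the next sum the terms in $N(I')$ cancel. On $\Omega_1$, (5.5) gives

$$S_{I'}(\theta,\hat g)+S_{I'}(-\theta,g_0)\ge\Big(\frac p{32B}-2\varepsilon\Big)n|I|(u-g)^2.$$

Sum over these cells. By (5.4) and the definition of $\Delta$, the left side totals at most $CLW$. Each other cell contributes at most $B^2$ to $n\|\hat g-g_0\|^2$. Hence $n\|\hat g-g_0\|^2\le CBLW$. Finally, $n\|g_0-h_m\|^2\le\mathcal E\le LW$. □

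**5.4. The error on the hidden cells.** Put $\ell=L^2/n$. A cell $I=(x,z]$ of $m$ is *anchored* if $[x,z+\ell]$ meets $T$, and *hidden* otherwise. If $I$ is hidden, $\hat g$ takes a constant value $g_I$ on $[x,z+\ell]$. The order statistics included in $T$ also ensure that

$$Y(x)-Y(z)\le n\varepsilon^2.\tag{5.6}$$

For a hidden cell, let $e_I=n|I|(h_I-g_I)^2$.

**Lemma 5.4.** *Under the assumptions of Theorem 4.1,*

$$\mathbb E\Big(\mathbf 1_{\Omega_1}\sum_{I\text{ hidden}}e_I\Big)\le\Lambda(\rho)L_mV_m+CB\varepsilon\mathcal E.$$

*Proof.* We work on $\Omega_1$. Let $\mathcal A$ be the set of hidden cells with $e_I>B^2$. The others contribute at most $B^2D_m\le\varepsilon\mathcal E$. For $I=(x,z]\in\mathcal A$, write $e_I=w_IK_I$, where

$$K_I=Y(z)|I|\,\mathrm{kl}(h_I+\varepsilon,g_I+\varepsilon),\qquad w_I=\frac n{Y(z)}\psi(h_I+\varepsilon,g_I+\varepsilon).$$

By (3.1), $w_I\le w:=8B/p$. Put $w_I=0$ for $I\notin\mathcal A$.

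*Step 1: a Kullback bound for every subfamily.* For $I\in\mathcal A$, let $\xi_I=N(I')-h_I\int_{I'}Y$, and round $\theta^*$ to $\theta$, with $u=h_I$ and $g=g_I$. Then

$$\theta h_I-(e^\theta-1)g_I\ge\theta(h_I+\varepsilon)-(e^\theta-1)(g_I+\varepsilon)\ge(1-\varepsilon)\mathrm{kl}(h_I+\varepsilon,g_I+\varepsilon).$$

Using (5.5) and $e_I\le wK_I$, we obtain

$$S_{I'}(\theta,\hat g)\ge(1-2\varepsilon)K_I-\frac{|\xi_I||h_I-g_I|}\varepsilon-\varepsilon e_I\ge(1-CB\varepsilon)K_I-\frac{\xi_I^2}{\varepsilon^3n|I|}.$$

Since $\Delta(\hat g)\le W$, it follows from (5.4) that every $\mathcal I\subset\mathcal A$ satisfies

$$(1-CB\varepsilon)\sum_{I\in\mathcal I}K_I\le\mathrm{loc}(\mathcal I)+R,\qquad R=W+2\varepsilon LD_m+\sum_{I\in\mathcal A}\frac{\xi_I^2}{\varepsilon^3n|I|}.\tag{5.7}$$

To bound $R$, write

$$\xi_I=M(I')+\int_I\big(Y\mathbf 1_{I'}-Y(z)\big)(h-h_I).$$

By (5.6), the square of the integral is at most $2n^2\varepsilon^4|I|\int_I(h-h_I)^2$. For the martingale terms, extend the sum to all cells of $m$ of length at least $1/n$. These cells are deterministic, and $\mathbb EM(I')^2\le nb|I|$. Thus

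$$\mathbb E(R\mathbf 1_{\Omega_1})\le C\varepsilon\mathcal E.\tag{5.8}$$

*Step 2: passage to the quadratic loss.* Apply (5.7) to $\mathcal I_t=\{I:w_I>t\}$ and integrate over $t\in[0,w]$. Lemma 5.2 gives

$$(1-CB\varepsilon)\sum_{I\in\mathcal A}e_I\le w(R+D_m)+\int_0^1\Sigma(s)\frac{ds}s.\tag{5.9}$$

Cells of $\mathcal A$ have length at least $e^{-L_m}\ge1/n$, so $\Sigma(s)=0$ for $s\le e^{-L_m}$. The range $s\le\ell$ contributes at most $wD_m\ln(n\ell)=2BwD_m$.

*Step 3: exceptional cells.* In case (i), put $\mathcal A_0=\emptyset$. In case (ii), let $\mathcal A_0$ consist of the cells of $\mathcal A$ with $h_I+\varepsilon<\rho(g_I+\varepsilon)$. These satisfy

$$K_I\ge(p-2\varepsilon)a\chi(\rho)L/\lambda'.$$

Since $ap\chi(\rho)/\lambda'>1$, inequalities (5.7) and (5.4) give $L|\mathcal A_0|\le CR$.

*Step 4: each run is charged to two cells.* Let $s>\ell$. Consider an $s$-run whose largest weight is attained at $I=(x,z]\in\mathcal A\setminus\mathcal A_0$. The window $(z,z+\ell]$ lies in the block of this run. Among the cells meeting the window, choose $J$ with the largest $h_J$. Then $J$ lies to the right of $I$. Since $\hat g=g_I$ on the window,

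$$\ell\,(g_I-h_J)_+^2\le\int_z^{z+\ell}(\hat g-h_m)^2.\tag{5.10}$$

By (5.6), $n/Y(z)\le1/y(x)+C\varepsilon$. As $y$ is nonincreasing, $h_I/y(x)\le v_I$ and $h_J/y(x)\le v_J$. In both cases (i) and (ii), Lemma 3.1 applies with $u=h_I+\varepsilon$, $u'=h_J+\varepsilon$ and $g=g_I+\varepsilon$. It yields

$$w_I\le\Lambda(\rho)(v_I+v_J)+C\varepsilon+C(g_I-h_J)_+.$$

The blocks are disjoint, so no cell is charged twice and the windows do not overlap. Summing over the runs and using (5.10), the Cauchy–Schwarz inequality and Lemma 5.3, we find

$$\Sigma(s)\le\Lambda(\rho)V_m+C\varepsilon D_m+C\sqrt{BD_mW/L}+w|\mathcal A_0|.$$

The range of $s$ where $\Sigma(s)\ne0$ has measure at most $L_m\le L$ for $ds/s$. Insert the last bound in (5.9), and use $V_m\le CD_m$ and $\sqrt{BLD_mW}\le\varepsilon LD_m+BW/\varepsilon$. This gives

$$\sum_{I\in\mathcal A}e_I\le\Lambda(\rho)L_mV_m+CB(R+W/\varepsilon).$$

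We conclude with (5.8) and Lemma 5.3. □

**5.5. Proof of Theorem 4.1.** Let $g^*$ equal $h_m$ on the anchored cells and $\hat g$ on the hidden cells. It is constant on each cell of $m$, so

$$n\|g^*-h\|^2=n\|h-h_m\|^2+\sum_{I\text{ hidden}}e_I.\tag{5.11}$$

Note that $D_m+|T|\le CW$, because $W\ge\varepsilon^{-4}D_m$. We first show that, on $\Omega_1$, some $f^*\in\mathcal G$ satisfies

$$n\|f^*-g^*\|^2\le CB^2W,\qquad\Gamma(f^*)\le CBW.\tag{5.12}$$

Cut the anchored cells at the points of $T$. This produces at most $D_m+|T|$ intervals $J$, on each of which $h_m-\hat g$ is a constant $c_J$. Every point of $J$ is within $|J|+\ell$ of $T$.

By construction, a point at distance $d$ from $T$ is within $\max(2d/L^3,2/n^2)$ of $T^+$. If $|J|\ge1/n$, every point of $J$ is therefore within $4|J|/L$ of $T^+$. Hence $J$ contains an interval $J^\circ$ with endpoints in $T^+$ and $|J\setminus J^\circ|\le16|J|/L$. Round $c_J\sqrt{n|J^\circ|}$ towards zero to an integer $k_J$, and set

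$$f^*=\hat g+\sum_{|J|\ge1/n}\frac{k_J}{\sqrt{n|J^\circ|}}\mathbf 1_{J^\circ}.$$

This function lies pointwise between $\hat g$ and $h_m$. It thus belongs to $\mathcal G$, with zero coefficients on the gaps between the $J^\circ$. Moreover,

$$n\|f^*-g^*\|^2\le B^2(D_m+|T|)+\frac{16}Ln\|\hat g-h_m\|^2,\qquad\sum_Jk_J^2\le n\|\hat g-h_m\|^2.$$

Lemma 5.3 and the bound $\ln(1+k^2)\le\ln L+k^2/L$ now give (5.12).

Next, condition on the first sample. Since $|T^+|\le CL^4|T|$ and $\sum_{k\in\mathbb Z}(1+k^2)^{-1}<4$,

$$\sum_{f\in\mathcal G}e^{-\Gamma(f)}\le(1+4L^{-5})^{|T^+|}\le e^{|T|}.$$

Let $\Omega_2=\{Y_2(1)\ge pn_2/2\}$. Hoeffding's inequality gives $\mathbb P(\Omega_2^c)\le e^{-n_2p^2/2}$. Define

$$\nu(f)=\int(f-h)\,\mathbf 1_{\{Y_2\ge pn_2/2\}}\frac{dM_2}{Y_2}.$$

Apply (2.2) to the second sample with $\theta=\pm2\varepsilon^3n(f-h)\mathbf 1_{\{Y_2\ge pn_2/2\}}/Y_2$. We have $|\theta|\le4B\varepsilon^2/p\le1$, and so

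$$\int(e^\theta-1-\theta)Y_2h\le\int\theta^2Y_2h\le\frac{8b}p\varepsilon^5n\|f-h\|^2\le\varepsilon^4n\|f-h\|^2.$$

Consequently the variable

$$Z=\max_{f\in\mathcal G}\Big(\varepsilon^3n\big\{2|\nu(f)|-\varepsilon\|f-h\|^2\big\}-\Gamma(f)\Big)_+$$

satisfies, conditionally on the first sample, $\mathbb Ee^Z\le1+2e^{|T|}$. Its conditional mean is therefore at most $CW$.

On $\Omega_2$, the criterion defining $\tilde h$ equals $\|f-h\|^2-2\nu(f)+\Gamma(f)/(\varepsilon^3n)$, up to a term free of $f$. Comparing $\tilde h$ with $f^*$ on $\Omega_1\cap\Omega_2$ and using (5.12), we get

$$\begin{aligned}(1-\varepsilon)n\|\tilde h-h\|^2&\le(1+\varepsilon)n\|f^*-h\|^2+2\varepsilon^{-3}\{\Gamma(f^*)+Z\}\\&\le(1+\varepsilon)^2n\|g^*-h\|^2+C\varepsilon^{-3}(BW+Z).\end{aligned}$$

Outside $\Omega_1\cap\Omega_2$ the loss is at most $B^2$, and $nB^2\,\mathbb P(\Omega_1^c\cup\Omega_2^c)\le1$. Take expectations, and apply (5.11), Lemma 5.4, $\mathbb EW\le2\varepsilon^4\mathcal E$ and $L_mV_m\le C\mathcal E$. We obtain

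$$n\,\mathbb E\|\tilde h-h\|^2\le n\|h-h_m\|^2+\Lambda(\rho)L_mV_m+CB\varepsilon\mathcal E,$$

which is (4.1). □
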